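\documentclass{llncs}
\usepackage{amsfonts,amsmath,enumerate}
\def\Pr{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Lower Bound on the Probability of a Bernoulli Sum Exceeding its Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For every $v>0$, we determine the best lower bound on the probability that a sum of independent Bernoulli variables with arbitrary biases and total variance $v$ exceeds its expected value. The bound reaches $\frac14$ at $v=0.8768\ldots$ and increases to $\frac12$. For all large $v$, the same exact bound holds for arbitrary independent summands in $[0,1]$.
\end{abstract}

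\section{Motivation}

This paper determines how small the probability of getting more heads than expected can be, when independent coins of arbitrary biases are flipped. When the variance of the number of heads is large, the central limit theorem puts this probability near $\frac12$. When the variance is moderate, two effects can lower it substantially: the distribution may be skewed, and it may have a large atom at its mean. We find the worst combination of the two at each variance.

Greenberg and Mohri \cite{GM} proved that a binomial variable $X\sim B(m,p)$ with $p>\frac1m$ satisfies $\Pr[X\ge \E X]>\frac14$, an inequality on which relative deviation bounds in learning theory rest. Doerr \cite{Doerr} gave an elementary proof on a wider range of $p$, and also bounded $\Pr[X>\E X+1]$. Pinelis \cite{Pinelis} found the optimal range: $\Pr[X>\E X]\ge\frac14$ when $\log(4/3)/m\le p<1$. Pelekis and Ramon \cite{PR} gave a bound that grows with the variance but stays below $1/(2\sqrt2)$. For binomials with an integer mean, fine estimates go back to Jogdeo and Samuels \cite{JS}.

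Less is known when the biases differ, a setting that includes all hypergeometric laws \cite{VM,AP}. Ai, Karagiannis, Ku\v{z}elka and Pelekis \cite{AKKP} recently obtained the bound $\frac14$ under a condition on the ratio of two consecutive point probabilities, and deduced a sufficient condition on the biases. In terms of the variance $v$ alone, the best general bound we know for such a sum $S$ is
\begin{equation}\label{eq:old}
\Pr[S>\E S]\ge\frac12-\frac{0.3440}{\sqrt v}.
\end{equation}
It comes from Mattner's application \cite{Mattner} of a Berry--Esseen inequality of Shevtsova \cite{Shevtsova}; see also \cite{AKKP}. It gives $\frac14$ only when $v\ge1.893\ldots$, and it is not sharp even as $v\to\infty$.

Extremal problems for these sums were solved by Hoeffding \cite{Hoeffding} when the mean is fixed, and bounds using further information on the biases were studied in \cite{Percus}. Closest in form to our result is the sharp upper bound of Baillon, Cominetti and Vaisman \cite{BCV} on point probabilities in terms of the variance, where a difference of Poisson variables is extremal. We know of no earlier exact solution for the probability of exceeding the mean.

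Section~\ref{sec:main} defines the bound and states the results. Section~\ref{sec:proof} contains their proofs.

\section{Main result}
\label{sec:main}

Throughout, $N_a$ and $N'_b$ are Poisson variables with means $a,b\ge0$, and $B_p$ is a Bernoulli variable with mean $p$. The terms of a sum are always independent.

\begin{definition}
A Bernoulli sum is a variable $S=B_{p_1}+\cdots+B_{p_n}$, with $n\geq1$ and $p_1,\ldots,p_n\in[0,1]$ arbitrary. For $v>0$, put $k=\lceil v\rceil$ and $p=\sqrt{k-v}$, and define
\begin{align*}
f(v)&=\Pr\big[N_{k-p}+B_p>k\big],\\
g(v)&=\Pr\big[N_{(v+k-1)/2}-N'_{(v-k+1)/2}>k-1\big],\\
\psi(v)&=\min\{f(v),g(v)\}.
\end{align*}
\end{definition}

Each of $f(v)$ and $g(v)$ is the probability that a particular variable of variance $v$ exceeds its mean. Our main theorem says that one of these two variables is always the worst case.

\begin{theorem}\label{th:main}
Let $v>0$. Every Bernoulli sum $S$ with $\Var S\ge v$ satisfies
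\[
\Pr[S>\E S]>\psi(v).
\]
For each $v$, the value $\psi(v)$ is the infimum of the left-hand side over Bernoulli sums of variance exactly $v$. For $v\ge2$, we have $\psi(v)=f(v)$.
\end{theorem}

Let $I_0(v)=\sum_{j\ge0}(v/2)^{2j}/j!^2$ be the modified Bessel function, and let $v_*=0.8768\ldots$ be the solution of $e^{-v}I_0(v)=\frac12$.

\begin{corollary}\label{cor:main}
Let $S$ be a Bernoulli sum with variance $v$.
\begin{enumerate}[(i)]
\item If $v\ge v_*$, then $\Pr[S>\E S]>\frac14$. No smaller threshold suffices.
\item If $v\ge k$ for an integer $k\ge1$, then $\Pr[S>\E S]>\Pr[N_k>k]$, and this is best possible. In particular, $v\geq 1$ gives the bound $1-\frac2e$.
\item If $v\ge2$, then $\Pr[S>\E S]>\frac12-\frac{\kappa}{\sqrt v}$, where the constant $\kappa=\frac{2}{3\sqrt{2\pi}}=0.2659\ldots$ is best possible.
\end{enumerate}
\end{corollary}

In words, any collection of coins whose variances add up to at least $0.877$ beats its expected number of heads more than a quarter of the time. Table~\ref{tab} compares the exact bound with \eqref{eq:old}.

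\begin{table}[t]
\centering
\caption{The exact bound and the earlier bound, rounded to three decimals.}
\label{tab}
\begin{tabular}{l@{\qquad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\hline
$v$ & $v_*$ & $1$ & $2$ & $5$ & $10$\\ \hline
$\psi(v)$ & $0.250$ & $0.264$ & $0.323$ & $0.384$ & $0.417$\\
bound \eqref{eq:old} & $0.133$ & $0.156$ & $0.257$ & $0.346$ & $0.391$\\ \hline
\end{tabular}
\end{table}

By monotonicity in $p$, the theorem of \cite{GM} reduces to the laws $B(m,\frac km)$ with $1\le k\le m-1$. Part (i) covers all of them except the thirteen with $m\le8$ and $k\in\{1,m-1\}$, which can be evaluated directly. For binomials of variance below $v_*$, the results of \cite{GM,Doerr,Pinelis} are not superseded, since they use the equality of the biases.

The method also settles deviations above the mean. Let $\mathcal E(v,t)$ be the set of laws with mean $-t$ and variance $v$ of the form
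\[
c+N_a-N'_b+B_p,\qquad c\in\Z,\quad a,b\ge0,\quad 0\le p<1,\quad abp=0 .
\]
This set is finite. If $p=0$, then $a+b=v$ and $a-b+t\in\Z$. If $b=0$, then $p$ is determined by $v+t+p^2\in\Z$. If $a=0$, it is determined by $v-t+(1-p)^2\in\Z$.

\begin{theorem}\label{th:dev}
Let $0\le t<v$. Every Bernoulli sum $S$ with $\Var S\ge v$ satisfies
\[
\Pr[S>\E S+t]>\min_{X\in\mathcal E(v,t)}\Pr[X>0].
\]
The right-hand side is the infimum over Bernoulli sums of variance exactly $v$.
\end{theorem}

For $t>v$ no positive bound exists, as $B(m,1-\frac tm)$ shows for large $m$. Finally, once the variance is large, nothing at all is lost by allowing general bounded summands.

\begin{theorem}\label{th:bounded}
There is an absolute constant $v_0$ with the following property. If $X_1,\ldots,X_n$ are independent with values in $[0,1]$, and $S=\sum_jX_j$ has variance $v\ge v_0$, then $\Pr[S>\E S]\ge\psi(v)$.
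\end{theorem}

This bound is exact for every $v\ge v_0$, by Theorem~\ref{th:main}. We do not compute $v_0$. He and Cheng \cite{HC} have proved an eventually exact result of a similar kind for a different problem, the Berry--Esseen constant for identically distributed summands.

\section{Proof}
\label{sec:proof}

We enlarge the class of Bernoulli sums so that a worst case exists, and then identify it through a series of lemmas. Varying two biases with their sum fixed is Hoeffding's idea \cite{Hoeffding}. Here we follow that step with a Poisson perturbation that restores the variance. The resulting optimality conditions contradict the following strict form of Newton's inequalities.

\begin{lemma}\label{lem:newton}
Let $H(z)=z^ce^{az+b/z}P(z)=\sum_{j\in\Z}h_jz^j$, where $c\in\Z$, $a,b\ge0$, and $P$ is a real polynomial with only real zeros. If $H$ has a nonzero coefficient of index at most $j$ and one of index at least $j$, then $h_j^2>h_{j-1}h_{j+1}$.
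\end{lemma}

\begin{proof}
The coefficients of a real polynomial with only real zeros satisfy $h_j^2\ge h_{j-1}h_{j+1}$ for all $j$ \cite[Theorem 51]{HLP}. Approximating the exponential by $(1+\frac{az}m)^m(1+\frac b{mz})^m$ extends this weak inequality to all functions of the stated form.

Such a function cannot have two consecutive zero coefficients between nonzero ones. Indeed, suppose that $h_i$ and $h_{i+l+1}$ are nonzero and separated by $l\ge2$ zeros. Then $(1+z)^{l-2}(1\pm z)H(z)$ has the consecutive coefficients $\pm h_i$, $0$, $h_{i+l+1}$. One choice of sign violates the weak inequality.

Now suppose that $h_j^2=h_{j-1}h_{j+1}$. If $h_j=0$, then a neighbor of $h_j$ vanishes too, which we have just excluded. Otherwise let $\rho=h_j/h_{j-1}=h_{j+1}/h_j$. The coefficients of $(1-\rho z)H(z)$ vanish at $j$ and $j+1$, hence at all larger or at all smaller indices. So $h_i=\rho^{i-j}h_j$ for all $i\ge j$ or for all $i\le j$. This contradicts the convergence of the Laurent series at $z=1/\rho$. \qed
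\end{proof}

Fix $0\le t<v$ and $n\ge1$. Let $\mathcal C_n$ be the class of variables
\[
X=c+N_a-N'_b+B_{p_1}+\cdots+B_{p_n},\qquad c\in\Z,\quad a,b\ge0,\quad p_i\in[0,1].
\]
Call $X$ \emph{admissible} if $\E X\ge-t$ and $\Var X\ge v$. A \emph{maximizer} is an admissible $X$ for which $Q=\Pr[X\le0]$ is largest. A Bernoulli term is \emph{proper} if $0<p_i<1$; the others can be absorbed in $c$.

\begin{lemma}\label{lem:exist}
A maximizer exists. Every maximizer has $0<Q<1$ and $\E X=-t$.
\end{lemma}

\begin{proof}
The variable $N_{v/2}-N'_{v/2}$ is admissible and has $Q>\frac12$. Any admissible $X$ has $Q\le\Pr[X-\E X\le t]$, which tends to $\frac12$ if $a+b\to\infty$. So $a$ and $b$ are bounded along a maximizing sequence. The mean is then bounded by Chebyshev's inequality, hence so is $c$, and a maximizer exists by compactness.

If $X\le0$ almost surely, then $a=0$. Summing over the proper terms, we get $-\E X\ge b+\sum(1-p_i)\ge\Var X>t$, so $X$ is not admissible. Thus $Q<1$. If $\E X>-t$, a small increase of $b$ keeps $X$ admissible and strictly increases $Q$. \qed
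\end{proof}

Single out one Bernoulli term and write $X=Y+B_p$. Put
\[
q=1-p,\qquad y_j=\Pr[Y=j],\qquad D_j=y_{j-1}-y_j.
\]
The partial derivatives of $Q$ are
\[
\partial_aQ=-(qy_0+py_{-1}),\qquad \partial_bQ=qy_1+py_0,\qquad\partial_pQ=-y_0.
\]
They give the following rates of change along three paths, each of which preserves the mean:
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\text{path}&(\dot p,\dot a,\dot b)&\text{rate of }\Var X&\text{rate of }Q\\ \hline
\mathrm{I}&(-1,1,0)&2p&-pD_0\\
\mathrm{II}&(1,0,1)&2q&-qD_1\\
\mathrm{III}&(1,-q,p)&0&pq(D_0-D_1)
\end{array}
\]

\begin{lemma}\label{lem:one}
A maximizer has at most one proper Bernoulli term.
\end{lemma}

\begin{proof}
Suppose that $X=Z+B_p+B_r$ with $0<r\le p<1$. Take $Y=Z+B_r$ and $d_j=\Pr[Z=j-1]-\Pr[Z=j]$, so that $D_j=(1-r)d_j+rd_{j-1}$. Paths I and II increase the variance, so maximality gives $D_0\ge0$ and $D_1\ge0$.

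Move $p$ and $r$ apart, keeping their sum fixed and lowering their product by a small $\e>0$. The mean is unchanged, the variance drops by $2\e$, and $Q$ changes by exactly $\e d_0$. Now restore the variance by following path I for a time $\e/p+o(\e)$, or path II for a time $\e/q+o(\e)$. The total change of $Q$ is $\e(d_0-D_0)+o(\e)$ in the first case and $\e(d_0-D_1)+o(\e)$ in the second. Hence
\[
(1-r)d_0+rd_{-1}\ge\max\{d_0,0\},\qquad(1-r)d_1+rd_0\ge\max\{d_0,0\}.
\]
If $d_0\ge0$, these give $d_{-1},d_1\ge d_0$. If $d_0<0$, they give $d_{-1}\ge\frac{1-r}r|d_0|$ and $d_1\ge\frac r{1-r}|d_0|$. In both cases $d_{-1}d_1\ge d_0^2$.

On the other hand, $\sum_jd_jz^j=(z-1)\E z^Z$ has the form required in Lemma~\ref{lem:newton}. If $d_j=0$ for all $j\le0$, then $Z>0$ and $Q=0$. If $d_j=0$ for all $j\ge0$, then $Z\le-2$ and $Q=1$. Both are excluded, so the lemma gives $d_0^2>d_{-1}d_1$, a contradiction. \qed
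\end{proof}

We may now write a maximizer as $X=Y+B_p$ with $Y=c+N_a-N'_b$. The values $p=0$ and $p=1$ can be exchanged by shifting $c$. Differentiating the generating function of $Y$ gives $(j-c)y_j=ay_{j-1}-by_{j+1}$. Since $\E Y=-t-p$, this reads
\begin{equation}\label{eq:rec}
(j+t+p)\,y_j=aD_j+bD_{j+1}\qquad(j\in\Z).
\end{equation}
The identity remains valid along the three paths. When $a,b>0$, all $y_j$ are positive, and Lemma~\ref{lem:newton} applies at every index to both $(y_j)$ and $(D_j)$.

\begin{lemma}\label{lem:finite}
Every maximizer has $a+b>0$, and its law belongs to $\mathcal E(v,t)$.
\end{lemma}

\begin{proof}
A variable $c+B_p$ with mean at most $0$ is never positive, so $a+b>0$. From $0<Q<1$ it also follows that $y_0>0$.

Suppose that $a,b>0$ and $0<p<1$. Path III can be followed in both directions, so $D_0=D_1$. This common value is positive by \eqref{eq:rec} at $j=0$. Lemma~\ref{lem:newton} then gives $D_{-1}<D_0$ and $D_2<D_1$. Since $\partial_aD_j=D_{j-1}-D_j$ and $\partial_bD_j=D_{j+1}-D_j$, the derivative of $D_0-D_1$ along path III equals
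\[
q(D_0-D_{-1})+p(D_1-D_2)>0.
\]
So $Q$ has a strict local minimum on that path, which is impossible. Hence $X$ has the form required in $\mathcal E(v,t)$.

It remains to exclude $\Var X>v$. We do so by increasing $Q$ with a small change that preserves the mean.
\begin{itemize}
\item If $b=0$, take $p<1$ and follow path I backward. The rate of $Q$ is $pD_0=p(t+p)y_0/a$, which is positive once $p>0$.
\item If $a=0$, take $p>0$ and follow path II backward. The rate is $qD_1=q(t+p)y_0/b$, which is positive once $p<1$.
\item If $a,b>0$, take $p=0$ and decrease $a$ and $b$ equally. The rate is $D_1$. If $D_1\le0$, then $D_0<0$ by the strict log-concavity of $(y_j)$, contradicting $aD_0+bD_1=ty_0\ge0$. So $D_1>0$. \qed
\end{itemize}
\end{proof}

\begin{proof}[of Theorem~\ref{th:dev}]
All laws in $\mathcal E(v,t)$ are admissible. By Lemma~\ref{lem:finite}, the maximum of $Q$ is therefore its maximum over $\mathcal E(v,t)$, whatever $n$ is. If $S$ has $n$ terms and $\Var S\ge v$, then $X=S-\lfloor\E S+t\rfloor$ is admissible and $\Pr[S>\E S+t]=\Pr[X>0]$. This $X$ has $a=b=0$, so it is not a maximizer. The strict inequality follows.

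For sharpness, take a law in $\mathcal E(v,t)$. Replace $N_a$ and $N'_b$ by binomial variables with $m$ trials and means $a+\e_m$ and $b+\e_m$. Choose $\e_m=O(1/m)$ to solve $2m\e_m=(a+\e_m)^2+(b+\e_m)^2$. The result is an integer translate of a Bernoulli sum, with mean $-t$ and variance exactly $v$. As $m\to\infty$, it converges to the given law. \qed
\end{proof}

We next specialize to $t=0$, where most of the candidates can be discarded.

\begin{lemma}\label{lem:zero}
Let $t=0$. A maximizer either has $1-Q=f(v)$, or is a centered variable $N_a-N'_b-(a-b)$ with $a,b>0$, $a+b=v<2$ and $a-b\in\{0,1\}$.
\end{lemma}

\begin{proof}
If $b=0$, take $p<1$. Then $k=a+p$ is an integer and $v=k-p^2$, so $1-Q=f(v)$.

If $b>0$, take $p>0$. Path III can be followed backward, and this would increase $Q$ if $D_0<D_1$. Hence $D_0\ge D_1$. If $a=0$, then \eqref{eq:rec} gives $bD_0=(p-1)y_{-1}\le0$ and $bD_1=py_0>0$, a contradiction. So $a>0$, and Lemma~\ref{lem:finite} gives $p=1$ and $a+b=v$. Now \eqref{eq:rec} yields
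\[
y_0=aD_0+bD_1\ge vD_1,\qquad2y_1=aD_1+bD_2.
\]
The first identity shows that $D_0>0$. Log-concavity then gives $D_1>0$, and Lemma~\ref{lem:newton} gives $D_2<D_1$. Thus $2y_1<y_0$, that is, $D_1>y_0/2$. Together with $y_0\ge vD_1$, this proves $v<2$.

Moreover, $y_1=y_0-D_1\ge(v-1)D_1$, while $D_2<y_1$ implies $(2-b)y_1<aD_1$. Hence $(2-b)(v-1)<v-b$, which is equivalent to $(2-v)(b-1)<0$. So $b<1$, and the integer $a-b$ lies strictly between $-1$ and $2$. \qed
\end{proof}

\begin{lemma}\label{lem:f}
The function $f$ is continuous and increasing. For $k-1<v<k$ and $p=\sqrt{k-v}$,
\begin{equation}\label{eq:fprime}
f'(v)=\frac p{2k}\,\Pr[N_{k-p}=k-1].
\end{equation}
Furthermore, $f(v)>\frac12-\kappa/\sqrt v$ for $v\ge2$. As $v\to\infty$, we have $f'(v)=O(v^{-3/2})$ and $f(v)=\frac12-(\kappa+o(1))/\sqrt v$.
\end{lemma}

\begin{proof}
Continuity at integers follows by letting $p\to1$. The variables $N_{k-p}+B_p-k$ lie on path I, so $f'=D_0/2$. By \eqref{eq:rec}, $D_0=p\Pr[N_{k-p}=k]/(k-p)$, which gives \eqref{eq:fprime}.

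We use Ramanujan's estimate, proved in \cite{Watson}:
\[
\Pr[N_k\le k]=\tfrac12+(1-\vartheta_k)\Pr[N_k=k],\qquad\vartheta_k>\tfrac13,\quad\vartheta_k\to\tfrac13.
\]
Stirling's formula gives $\Pr[N_\lambda=j]\le\Pr[N_j=j]<(2\pi j)^{-1/2}$ for $j\ge1$, the last inequality being asymptotically tight. The claims about $f$ follow at integers, and so does the bound on $f'$. For $v=k-p^2$ with $k\ge2$, integrating \eqref{eq:fprime} gives
\[
f(k)-f(v)\le\frac{p^3}{3k\sqrt{2\pi(k-1)}}\le\frac{p^2}{3k\sqrt{2\pi v}}\le\frac\kappa{\sqrt v}-\frac\kappa{\sqrt k}.
\]
The middle step uses $k-1-p^2v=(1-p^2)(k-1-p^2)\ge0$. This extends the claims to all $v\ge2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Once centered, the variables defining $f(v)$ and $g(v)$ belong to $\mathcal E(v,0)$. Lemma~\ref{lem:zero} leaves only one other candidate, namely $N_{v/2}-N'_{v/2}$ with $1<v<2$. It is positive with probability
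\[
g_0(v)=\frac{1-e^{-v}I_0(v)}2=\frac12-\frac1{2\pi}\int_0^\pi e^{-v(1-\cos\theta)}\,d\theta,
\]
an increasing concave function of $v$. On $(1,2)$, formula \eqref{eq:fprime} gives $f'\le\frac1{4e}$. Hence $f$ is bounded on $[1,2]$ both by $L(v)=1-\frac2e+\frac{v-1}{4e}$ and by $f(2)=1-5e^{-2}<0.324$. The series for $I_0$ gives
\[
g_0(1)>0.267>0.265>L(1),\qquad g_0(\tfrac53)>0.327>0.326>L(\tfrac53).
\]
Thus $g_0>f$ on $[1,\frac53]$ by concavity, and on $[\frac53,2]$ by monotonicity. The extra candidate is therefore never a maximizer, and
\begin{equation}\label{eq:class}
\max\big\{\Pr[X\le0]:X\in\mathcal C_n,\ \E X\ge0,\ \Var X\ge v\big\}=1-\psi(v).
\end{equation}
For $v\ge2$, Lemma~\ref{lem:zero} shows that this maximum equals $1-f(v)$. Theorem~\ref{th:dev} with $t=0$ completes the proof. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:main}]
On $(0,1]$ we have $g=g_0$, which is strictly increasing and equals $\frac14$ at $v_*$. Also $f(v_*)>f(0.84)=1-1.36\,e^{-0.6}>0.253$. So $\psi(v_*)=\frac14$, and $\psi(v)<\frac14$ for $v<v_*$. This proves (i). Part (ii) follows from $f(k)=\Pr[N_k>k]$ and $g(1)>f(1)$. Part (iii) follows from Lemma~\ref{lem:f}. \qed
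\end{proof}

We turn to Theorem~\ref{th:bounded}. If it fails, there is a sequence of sums $S=\sum_jX_j$ with $v\to\infty$ such that $W=S-\E S$ satisfies
\begin{equation}\label{eq:counter}
\Pr[W\le0]>1-\psi(v)=\frac12+\frac{\kappa+o(1)}{\sqrt v}.
\end{equation}
All limits below are taken along this sequence, whose index we omit. We show that $S$ must be close to a scaled Bernoulli sum, and then that any remaining discrepancy lowers $\Pr[W\le0]$.

Let $\varphi_j$ and $\varphi$ be the characteristic functions of $X_j-\E X_j$ and $W$. Let $U_j$ be the difference of two independent copies of $X_j$, and put
\[
\Delta(\theta)=\frac12\sum_j\E[1-\cos\theta U_j],\qquad\text{so that}\qquad|\varphi(\theta)|\le e^{-\Delta(\theta)}.
\]
The next proof uses the smoothing method of Prawitz \cite{Prawitz}, in whose work on the Berry--Esseen inequality the constant $\kappa$ already occurs \cite{Prawitz2}. We keep the term that this method normally discards.

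\begin{lemma}\label{lem:peak}
There are numbers $T\to2\pi$ with $\Delta(T)\to0$.
\end{lemma}

\begin{proof}
Let $J(u)=(1-u)\cot\pi u+\frac1\pi$ and
\[
G(x)=\frac12+\int_0^1\big[(1-u)\cos2\pi ux-J(u)\sin2\pi ux\big]\,du.
\]
By \cite[Theorem 6]{Vaaler}, $2G(-x)-1$ is Beurling's function
\[
\frac{\sin^2\pi x}{\pi^2}\Big(\sum_{m\ge0}\frac1{(x-m)^2}-\sum_{m\ge1}\frac1{(x+m)^2}+\frac2x\Big).
\]
Using $\sum_{m\in\Z}(x-m)^{-2}=\pi^2/\sin^2\pi x$, we find that $G(x)-\one_{x\le0}$ equals $\pi^{-2}\sin^2\pi x$ times
\[
\sum_{m\ge0}\frac1{(x+m)^2(x+m+1)}\quad(x>0),\qquad
\sum_{m\ge0}\frac1{(|x|+m)(|x|+m+1)^2}\quad(x<0).
\]
Both sums are at least $\frac12(1+|x|)^{-2}$, and $G(0)=1$. Hence
\begin{equation}\label{eq:major}
\E G(W)\ge\Pr[W\le0]+\frac1{2\pi^2}\,\E\frac{\sin^2\pi W}{(1+|W|)^2}.
\end{equation}

Let $0\le\theta\le2\pi$. Since $|U_j|\le1$, concavity of the sine on $[0,\pi]$ gives $1-\cos\theta U_j\ge U_j^2(1-\cos\theta)$. Thus $|\varphi_j(\theta)|\le e^{-(1-\cos\theta)\Var X_j}$. We also have $|\mathrm{Im}\,\varphi_j(\theta)|\le\frac{\theta^3}6\Var X_j$ and $|\mathrm{Im}\,\varphi|\le\sum_j|\mathrm{Im}\,\varphi_j|\prod_{l\ne j}|\varphi_l|$. It follows that
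\[
|\varphi(\theta)|\le e^{-v(1-\cos\theta)},\qquad|\mathrm{Im}\,\varphi(\theta)|\le\frac{v\theta^3}6e^{-(v-1/4)(1-\cos\theta)}.
\]
Insert these bounds in the integral for $\E G(W)$, with $\theta=2\pi u$. On $[\frac12,1]$ we have $J(u)=O(1-u)$, so that range contributes $O(1/v)$. Near $0$ we have $J(u)\sim1/(\pi u)$, and dominated convergence gives
\[
\E G(W)\le\frac12+\frac{1+o(1)}{2\pi\sqrt v}\int_0^\infty\Big(1+\frac{x^2}3\Big)e^{-x^2/2}\,dx=\frac12+\frac{\kappa+o(1)}{\sqrt v}.
\]
By \eqref{eq:counter}, the last term of \eqref{eq:major} is therefore $o(v^{-1/2})$.

The kernel $F(x)=\int_{-1}^1(1-|\theta|)e^{i\theta x}d\theta$ is nonnegative and $O((1+|x|)^{-2})$. So $\E[F(W)(1-\cos2\pi W)]=o(v^{-1/2})$. The central limit theorem and the bound on $|\varphi|$ give $\E F(W)\sim\sqrt{2\pi/v}$. Hence
\begin{equation}\label{eq:mass}
\int_{-1}^1(1-|\theta|)e^{-\Delta(2\pi+\theta)}\,d\theta\ge\E[F(W)\cos2\pi W]=(1+o(1))\sqrt{2\pi/v}.
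\end{equation}

Let $T$ minimize $\Delta$ on $[2\pi-1,2\pi+1]$. Then $\Delta(T)=O(\log v)$ by \eqref{eq:mass}. Since $|U_j|\le1$, we have $\Delta''+\Delta\ge v$. On the chosen interval, $|\theta-T|<\pi$ and $\Delta'(T)(\theta-T)\ge0$, so variation of constants gives
\[
\Delta(\theta)\ge\Delta(T)+(v-\Delta(T))(1-\cos(\theta-T)).
\]
The left side of \eqref{eq:mass} is thus at most $e^{-\Delta(T)}(1-|T-2\pi|+o(1))\sqrt{2\pi/v}$. This forces both conclusions. \qed
\end{proof}

\begin{lemma}\label{lem:round}
There are indicators $K_j$, each a function of $X_j$, and numbers $h\le1$ tending to $1$, with the following properties. Put
\[
p_j=\E K_j,\quad\xi_j=\frac{X_j-\E X_j}h-(K_j-p_j),\quad K=\sum_jK_j,\quad\xi=\sum_j\xi_j,
\]
and let $w=\Var K$ and $s^2=\Var\xi$. Then $\Cov(\xi,K)=0$, $s\to0$, $w\sim v$ and $w\ge v-s^2$. Eventually, $|\xi_j|\le0.6$ for all $j$.
\end{lemma}

\begin{proof}
Let $h_0=2\pi/T$. Lemma~\ref{lem:peak} implies $\sum_j\E\dist(U_j,h_0\Z)^2\to0$. By Fubini's theorem, there are $x_j\in[0,1]$ with $\sum_j\E\dist(X_j-x_j,h_0\Z)^2\to0$. Round $X_j-x_j$ to the nearest point of $\{0,h_0\}$ if $x_j\le\frac12$, and of $\{-h_0,0\}$ otherwise. Let $K_j$ indicate that the larger point was chosen. Since $h_0\to1$, the rounding error $R_j$ eventually satisfies
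\[
|R_j|\le\max\{\tfrac12,\tfrac{h_0}2\},\qquad|R_j|\le2\dist(X_j-x_j,h_0\Z).
\]
Hence $\Var(S-h_0K)\le\sum_j\E R_j^2\to0$, and so $w\sim v$.

Take $h=\Cov(S,K)/w$. Then $h-h_0\to0$, $\Cov(\xi,K)=0$, and $h^2s^2\le\Var(S-h_0K)\to0$. Because $X_j\in[0,1]$, we have $\Cov(X_j,K_j)\le p_j(1-p_j)$, so $h\le1$. Therefore $v=h^2(w+s^2)\le w+s^2$. The last claim follows from $h\xi_j=R_j-\E R_j+(h_0-h)(K_j-p_j)$, since $\max_j|\E R_j|\to0$. \qed
\end{proof}

If $s=0$, then \eqref{eq:counter} contradicts Theorem~\ref{th:main}, so we assume $s>0$. Write $\E K=k+\alpha$ with $k\in\Z$ and $|\alpha|\le\frac12$. Let $\E_k$ denote expectation given $K=k$, and put $M=\E_k|\xi|$ and $\omega=(2\pi w)^{-1/2}$.

\begin{lemma}\label{lem:local}
The following estimates hold.
\begin{enumerate}[(i)]
\item $\Pr[K=k+l]\sim\omega$ for each fixed $l$, and $\sup_l\Pr[K=l]\le(1+o(1))\omega$.
\item For each fixed even $r\ge4$, $\sup_l\E[\xi^r\one_{K=l}]\le(0.6^{r-2}+o(1))s^2\omega$.
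\item $M\ge s^2$ eventually, and $\E_k\xi=o(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\one_{K=l}=\frac1{2\pi}\int_{-\pi}^\pi e^{i\theta(K-l)}d\theta$ and substitute $\theta=u/\sqrt w$. Put $q_j=1-p_j$ and $\chi_j(\theta)=\E e^{i\theta(K_j-p_j)}$, so that $|\chi_j(\theta)|\le e^{-p_jq_j(1-\cos\theta)}$. Suppose that $|\theta_j-\theta|\le w^{-1/2}$ for all $j$, and consider $\prod_j\chi_j(\theta_j)$ with a bounded number of factors omitted. This product is $O(e^{-\gamma u^2})$ for an absolute $\gamma>0$. For fixed $u$, it equals $\exp(-\frac12\sum_jp_jq_j\theta_j^2)+o(1)$, uniformly in the omitted factors. Dominated convergence therefore applies to all the integrals below. In particular, it gives (i).

Let $\delta_j=\E[\xi_jK_j]$ and $\Lambda=\sum_j|\delta_j|$. By Lemma~\ref{lem:round} and the Cauchy--Schwarz inequality,
\[
\sum_j\delta_j=0,\quad\sum_j\delta_j^2\le s^2,\quad\Lambda\le s\sqrt w,\quad\E[\xi_je^{i\theta K_j}]=\delta_j(e^{i\theta}-1).
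\]
Expand $\E[\xi^re^{i\theta K}]$, grouping the terms by the partition of the $r$ factors into blocks with equal index. After summation over its index, a block of size one contributes at most $\Lambda|\theta|\le s|u|$ in absolute value. A block of size $m\ge2$ contributes at most $0.6^{m-2}s^2$. The indices not used contribute at most $e^{-(w-r/4)(1-\cos\theta)}$. For $r\ge4$, the partition with a single block thus gives the main term of (ii), and every other partition gives $O(s^3\omega)$. This proves (ii).

Now take $r=2$ and $l=k$. The single block gives $(1+o(1))s^2\omega$. For fixed $u$, the other partition contributes to the integrand
\[
(e^{i\theta}-1)^2\sum_{j\ne m}\delta_j\delta_m\big(e^{-u^2/2}+o(1)\big)=O(s^2/w)+o(\Lambda^2/w)=o(s^2),
\]
because $\sum_{j\ne m}\delta_j\delta_m=-\sum_j\delta_j^2$. Hence $\E_k\xi^2\sim s^2$. By H\"older's inequality and (ii), eventually $M\ge(\E_k\xi^2)^{3/2}(\E_k\xi^4)^{-1/2}\ge s^2$.

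For the last claim, let $\eta_j=\sgn\delta_j$, with $\eta_j=1$ if $\delta_j=0$. Put
\[
V=\frac1{\sqrt w}\sum_j\eta_j(K_j-p_j),\qquad\beta=\frac1w\sum_j\eta_jp_jq_j\in[-1,1].
\]
For $\lambda\in\{0,1\}$, set $\theta_j=(u+\lambda\eta_j)/\sqrt w$. Then $\sum_j\delta_j\theta_j=\lambda\Lambda/\sqrt w$, and $\E[\xi_je^{i\theta_j(K_j-p_j)}]=\delta_j(i\theta_j+O(\theta_j^2))$. So, for fixed $u$,
\[
\E\big[\xi e^{i\lambda V}e^{i\theta(K-k)}\big]=\frac\Lambda{\sqrt w}\Big(i\lambda e^{-(u^2+2\lambda\beta u+\lambda^2)/2}+o(1)\Big).
\]
Integrating and using (i), we obtain
\[
\E_k[\xi e^{i\lambda V}]=\frac\Lambda{\sqrt w}\big(i\lambda e^{-(1-\beta^2)/2}+o(1)\big).
\]
The case $\lambda=1$ gives $M\ge\Lambda/(2\sqrt w)$ eventually. The case $\lambda=0$ then gives $\E_k\xi=o(M)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:bounded}]
Let $\zeta=\xi-\alpha$, so that $W/h=K-k+\zeta$. Then
\[
\Pr[W\le0]\le\Pr[K\le k]-\Pr[K=k,\zeta>0]+\sum_{l\ge1}\Pr[K=k+l,\zeta\le-l].
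\]
Since $\one_{\zeta>0}\ge\zeta+\frac19|\zeta|-\frac{10}9\zeta\one_{\zeta>0.9}$, it follows that
\begin{equation}\label{eq:split}
\Pr[W\le0]\le\Pr[K\le k]-\Pr[K=k]\Big(\E_k\xi-\alpha+\tfrac19\E_k|\zeta|\Big)+R,
\end{equation}
where
\[
R=\sum_{l\ge1}\Pr[K=k+l,\zeta\le-l]+\tfrac{10}9\E\big[\zeta\one_{K=k,\,\zeta>0.9}\big].
\]

We claim that $R=o((s^2+|\alpha|)\omega)$. If $|\alpha|>0.1$, the events in $R$ force $|\xi|\ge l/2$ and $|\xi|\ge0.4$ respectively. Lemma~\ref{lem:local}(ii) with $r=4$ and Markov's inequality then give $R=O(s^2\omega)=o(|\alpha|\omega)$. If $|\alpha|\le0.1$, they force $|\xi|\ge0.9l$ and $|\xi|\ge0.8$. The same argument gives $R\le(C(3/4)^r+o(1))s^2\omega$ for every fixed even $r\ge4$, with $C$ absolute. Letting $r\to\infty$ proves the claim.

Next, put $K'=K-\sgn(\alpha)N_{|\alpha|}$. The variable $K'-k$ lies in $\mathcal C_n$ and has mean $0$ and variance at least $w$. So $\Pr[K'\le k]\le1-\psi(w)$ by \eqref{eq:class}. For $\alpha\geq0$, Lemma~\ref{lem:local}(i) gives
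\[
\Pr[K'\le k]-\Pr[K\le k]=\sum_{l\ge1}\Pr[N_{\alpha}\ge l]\,\Pr[K=k+l]=(1+o(1))\alpha\omega,
\]
since the weights $\Pr[N_\alpha\ge l]\le\alpha^l/l!$ sum to $\alpha$. For $\alpha<0$, the difference is $-\sum_{l\ge1}\Pr[N_{|\alpha|}\ge l]\Pr[K=k+1-l]$, and the same estimate holds. Hence
\[
\Pr[K\le k]\le1-\psi(w)-(1+o(1))\alpha\omega.
\]

Finally, $\E_k|\zeta|$ is at most $M+|\alpha|$. It is at least $M-|\alpha|$, and at least $|\alpha|-|\E_k\xi|$. By Lemma~\ref{lem:local}(iii), it is therefore at least $(\frac13-o(1))(M+|\alpha|)$. When these bounds are inserted in \eqref{eq:split}, the terms $\pm\alpha\omega$ cancel, leaving
\[
\Pr[W\le0]\le1-\psi(w)-\big(\tfrac1{27}-o(1)\big)(M+|\alpha|)\,\omega.
\]
Since $w\ge v-s^2$, Lemma~\ref{lem:f} gives $\psi(w)\ge\psi(v)-O(s^2v^{-3/2})=\psi(v)-o(M\omega)$. Thus $\Pr[W\le0]<1-\psi(v)$ eventually, contradicting \eqref{eq:counter}. \qed
\end{proof}

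Each of our bounds has a counterpart below the mean.

\begin{corollary}
Theorems~\ref{th:main} and~\ref{th:bounded} and Corollary~\ref{cor:main} hold with $\Pr[S<\E S]$ in place of $\Pr[S>\E S]$. Theorem~\ref{th:dev} holds with $\Pr[S<\E S-t]$ in place of $\Pr[S>\E S+t]$.
\end{corollary}

\begin{proof}
Replace each summand by one minus itself. This preserves the variance and both classes of sums. \qed
\end{proof}

\section{Conclusion}

We found the exact worst case, at every variance, for the probability that a Bernoulli sum exceeds its expectation, together with the optimal variance condition for the bound $\frac14$. For large variance, the answer is the same for all independent summands in $[0,1]$. Whether Theorem~\ref{th:bounded} holds for every $v>0$ remains open.

\end{document}
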